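\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{center}
\LARGE A maximally stable preemptive policy for redundancy systems with independent copies and general service times
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{1ex}

\begin{abstract}
We determine the maximum stability region of cancel-on-complete redundancy systems with Poisson arrivals, an arbitrary topology, heterogeneous servers and general service times with finite mean, when copies can be preempted and resumed at no cost. For independent copies we prove the following. (i) A stable policy exists if and only if an explicit load $\rho$, defined through the Gittins indices of the copies, is smaller than one. (ii) One local and redundancy-oblivious policy is stable, with finite mean response time, whenever $\rho<1$. Under this policy a server uses only its own queue and the size distribution of its own copies. It does not know the job classes, the topology, the arrival rates or the server capacities. (iii) If copies are i.i.d.\ and every job has at least two of them, then redundancy can sustain a higher arrival rate than optimal routing if and only if the service time is not New-Better-than-Used in Expectation. Statements (i) and (ii) also hold when copies are conditionally independent given labels that the servers observe. For arbitrary unobserved correlations we obtain a less explicit maximum stability condition, attained by a policy that depends on the arrival rates.
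\end{abstract}

\noindent\textit{Key words:} scheduling, redundancy, stability, Gittins index.

\section{Introduction}

In a redundancy system, a job places a copy in the queue of each of its compatible servers. In the cancel-on-complete ($c.o.c.$) model the job leaves, together with all its copies, as soon as one copy is finished. Work on a second copy is wasted if the first copy finishes, but it can also spare the system an unusually long first copy. The amount of work that a job requires therefore depends on the scheduling policy, and so does the amount of traffic that the system can carry.

For exponential i.i.d.\ copies these two effects cancel. The maximum stability region is then explicit, and FCFS (First-Come-First-Serve) attains it on every topology, even though a server under FCFS knows nothing about the rest of the system \cite{Bonald,Gardner16}. For other service times, Anton, Righter and Verloop \cite{ARV} show that the ranking of the usual policies changes with the distribution. High variability favors FCFS, which tends to serve the copies of a job together. Low variability favors ROS (Random-Order-of-Service), which tends to keep them apart. Whether more redundant or less redundant jobs should have priority depends on the variability as well.

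This leaves two basic questions. How much traffic can a redundancy system with general service times carry under the best policy? And must the servers be redundancy-aware in order to carry it? In the present paper we answer both questions for independent copies and preemptive-resume service. We give a formula for the maximum stability region, and we show that a single redundancy-oblivious rule attains it for every topology and every service time distribution with finite mean. Roughly speaking, the rule multiplies the age of each copy by its Gittins index and chooses at random among the copies with the largest products.

\subsection{Related work}

Gardner et al.\ \cite{Gardner16} and Bonald and Comte \cite{Bonald} obtain the stability condition of FCFS with exponential i.i.d.\ copies. Anton et al.\ \cite{AntonOR} prove that processor sharing (PS) and ROS have the same condition in the redundancy-$d$ model, and that ROS keeps it with identical exponential copies. The survey \cite{Survey} lists the stability condition for i.i.d.\ copies with general service times as its first open problem.

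Most results beyond exponential service times fix either the topology or the discipline. When every job can use every server, Koole and Righter \cite{KR} and Kim et al.\ \cite{KRW} give conditions under which full replication is optimal for New-Worse-than-Used (NWU) service times and no replication is optimal for New-Better-than-Used (NBU) service times. For the same topology, Joshi and Kaushal \cite{JK} ask for the maximum throughput under adaptive replication, and give replication policies and upper bounds. Raaijmakers and Borst \cite{RB} compare static assignments of copies under FCFS. For the redundancy-$d$ model, Raaijmakers et al.\ find an asymptotically exact condition for FCFS with scaled Bernoulli service times \cite{RBB19} and a necessary condition for PS \cite{RBB20}.

Our starting point is \cite{ARV}. It introduces two-level policies $\Pi_1$-$\Pi_2$, in which $\Pi_1$ is a preemptive priority order on the classes, such as LRF or MRF (Least- or Most-Redundant-First), and $\Pi_2$ is a non-preemptive order within a class. It compares these policies with each other and with redundancy-oblivious ones. Its stability results are for exponential service times.

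We borrow ideas from two other areas. The first is the theory of the Gittins index \cite{Gittins}. For one job in isolation, finishing some copy at minimum expected cost is a version of the problem solved by Dumitriu et al.\ \cite{DTW}. Our effective size is the prevailing charge of Weber \cite{Weber}, and our necessary condition is his argument applied to each copy. The monotone form of the index appears in multiserver scheduling in Scully et al.\ \cite{SGH}. Kleinberg et al.\ \cite{KWW} show that a common price clock can coordinate a costly search by separate agents, and the age of a job plays a similar role here.

The second area is delay-based scheduling. Priorities proportional to age go back to Kleinrock \cite{Kleinrock} and to the response ratio rule of Brinch Hansen \cite{BH}. Rules that maximize delay times service rate are known to be efficient when the service rates are observed and jobs are not replicated, see Andrews et al.\ \cite{Andrews} and Mandelbaum and Stolyar \cite{MS}. In our model several servers invest in the same job, and none of them sees what the others have done.

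\subsection{Contributions}

We associate with a copy of size $X$ an \emph{effective size} $Z$, which is a function of $X$ and has the same mean. Let $\lambda_c$ be the arrival rate of the jobs that are compatible with the set of servers $c$, and let $\mu_s$ be the capacity of server $s$. For independent copies and preemptive-resume service, we show that the system can be stabilized if and only if
\begin{equation}\label{eq:intro}
\sum_{c}\lambda_c\,\E\Big[\min_{s\in c}w_sZ_s\Big]<\sum_s\mu_sw_s
\qquad\text{for all } w\geq0,\ w\neq0 .
\end{equation}
Necessity holds for all non-anticipating policies, including centralized ones (Proposition~\ref{prop:nec}). Our main result is Theorem~\ref{th:main}: a local, redundancy-oblivious policy, which we call Randomized Age-over-Rank (RAR), is stable whenever \eqref{eq:intro} holds. Its mean response time is finite even if the service times have infinite variance. To our knowledge, neither the maximum stability region nor a policy that attains it was known for general topologies and general service times.

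\begin{table}[t]
\centering
\caption{Maximum stability conditions with preemptive-resume service. The last four rows are for i.i.d.\ copies with unit mean, and $U$ ranges over the nonempty sets of servers. RAR attains every row.}
\label{table}
\smallskip
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Service times}&\textbf{Model}&\textbf{Condition}\\
\hline\hline
General, (conditionally) independent&General&Equation \eqref{eq:intro} (Prop.~\ref{prop:nec}, Theorem~\ref{th:main})\\
\hline
NBUE (in particular NBU)&General&$\sum_{c\subseteq U}\lambda_c<\sum_{s\in U}\mu_s$ (Corol.~\ref{cor:nbue})\\
\hline
Scaled Bernoulli$(q)$&General&$\sum_{c\subseteq U}q^{|c|-1}\lambda_c<\sum_{s\in U}\mu_s$ (Example~\ref{ex:mix})\\
\hline
General&Redundancy-$d$&$\lambda\,\E[\min(Z_1,\dots,Z_d)]<K\mu$ (Corol.~\ref{cor:d})\\
\hline
Continuous decreasing failure rate&Redundancy-$d$&$\lambda d\,\E[\min(X_1,\dots,X_d)]<K\mu$ (Corol.~\ref{cor:d})\\
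\hline
\end{tabular}
\end{table}

Table~\ref{table} lists some special cases. The gain over the usual policies can be large. In a two-server system with NWU service times and a fixed amount of dedicated traffic, RAR can carry arbitrarily many times more redundant traffic than FCFS, ROS, LRF-$\Pi_2$ and MRF-$\Pi_2$ (Proposition~\ref{prop:gap}). Finally, Proposition~\ref{prop:dep} gives the maximum stability condition for an arbitrary joint distribution of the copies. The policy that attains it is not oblivious.

Our results concern stability. We do not claim that RAR minimizes the mean response time, and we do not determine the stability region of FCFS.

\section{Model description}

There are $K$ servers, $S=\{1,\dots,K\}$, with capacities $\mu_s>0$. A class $c\in\mathcal C$ is a nonempty subset of $S$. Class-$c$ jobs arrive according to a Poisson process of rate $\lambda_c=\lambda p_c>0$, where $\sum_cp_c=1$. A job $j$ of class $c$ sends a copy of size $X_{js}\geq0$ to every server $s\in c$, and departs when one of its copies has received service equal to its size. A copy of size zero completes on entering service. Different jobs are independent, jobs of the same class are identically distributed, and all sizes have finite mean. We write $\E_c$ for the expectation for a generic class-$c$ job, and then drop the index $j$.

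The redundancy-$d$ model has $\mu_s=\mu$, and its classes are all the subsets of size $d$, with equal rates. The $N$-model has $K=2$ and $\mathcal C=\{\{2\},\{1,2\}\}$.

\begin{definition}
Copies are \emph{conditionally independent} if every copy carries a label $F_{js}$, which is a possibly random distribution function revealed to server $s$ on arrival, and if, given all the labels of job $j$, its sizes $X_{js}$ are independent with distributions $F_{js}$.
\end{definition}

The main case is that of independent copies, where the labels are constants. If these constants are all equal, the copies are i.i.d. The labels of a job may also be arbitrarily dependent. This covers the S\&X model of \cite{GardnerSX} when the inherent job size is known and the slowdowns are not. With point masses as labels, it covers any correlation structure, such as identical copies, provided that each server knows the sizes of its own copies. Unobserved correlations are the subject of Section~\ref{sec:dep}.

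A policy divides the capacity of each server among the copies in its queue. It may idle, and it may preempt a copy and resume it later without loss of work. Policies are non-anticipating: they may use independent randomization and the past arrivals, classes, labels, attained services and completions at all servers, but they have no other information on the sizes. The system starts empty, and $N(t)$ denotes the number of jobs at time $t$.

\begin{definition}\label{def:stable}
A policy is \emph{stable} if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E[N(t)]\dd t<\infty
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac1T\int_0^T\Prob(N(t)=0)\dd t>0 .
\]
\end{definition}

A service time $X$ is New-Better-than-Used in Expectation (NBUE) if $\E[X-x\mid X>x]\leq\E[X]$ for all $x\geq0$ with $\Prob(X>x)>0$. Every NBU distribution is NBUE. For $w\in\mathbb R_+^K$ we write $|w|=\sum_sw_s$ and $\mu\cdot w=\sum_s\mu_sw_s$.

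\section{Stability condition for independent copies}\label{sec:main}

Throughout this section copies are conditionally independent. We first define the load of the system (Section~\ref{sec:load}) and then present the policy (Section~\ref{sec:policy}). The proofs are in Appendix~A.

\subsection{Effective sizes and the load}\label{sec:load}

Consider a copy with size $X$ and distribution $F$. Let $x^*=\inf\{x:F(x)=1\}\in[0,\infty]$, let $m(x)=\E[\min(X,x)]$, and put $F(\infty)=1$. Suppose that finishing the copy earns a reward $z\geq0$ and that each unit of work costs one. Serving the copy up to level $x$ then yields an expected profit $zF(x)-m(x)$.

\begin{definition}
Let $b(z)$ be the largest maximizer of $zF(x)-m(x)$ over $x\in[0,x^*]$. The \emph{rank} of the copy at attained service $x<x^*$ and its \emph{effective size} are
\[
r(x)=\inf\{z\geq0:b(z)>x\}
\qquad\text{and}\qquad
Z=\inf\{z\geq0:b(z)\geq X\}.
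\]
\end{definition}

Thus $Z$ is the smallest reward for which the copy would be served to completion. Up to the convention at jumps, $r$ is the running maximum of the reciprocal of the Gittins index. We will use three special cases.
\begin{itemize}
\item If $F$ is a point mass, then $Z=X$.
\item If $X>0$ has a continuous non-increasing failure rate $h$, then the profit has derivative $(1-F(x))(zh(x)-1)$. Hence $r(x)=1/h(x)$ and $Z=1/h(X)$.
\item Mixing $F$ with an atom at zero does not change $b$, and gives $Z=0$ when $X=0$.
\end{itemize}

\begin{lemma}\label{lem:rank}
Let $F$ have finite mean.
\begin{itemize}
\item[(a)] The effective size $Z$ is almost surely finite. The rank $r$ is finite and non-decreasing, and $r(x)\leq Z$ on $\{X>x\}$. Moreover, $b(z)>x$ if $z>r(x)$, and $r(b(z))\geq z$ if $b(z)<x^*$.
\item[(b)] We have $\E[Z]=\E[X]$, and $\E[Z\one\{X\leq x\}]\leq m(x)$ for all $x\geq0$.
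\item[(c)] There is a function $v:[0,x^*)\to[0,1]$, which vanishes at $0$ and at every point $b(z)<x^*$, such that $Q(x)=\one\{X\leq x\}+v(x)\one\{X>x\}$ satisfies
\[
\E[\min(X,y)-x\mid X>x]\leq z\,\E[Q(y)-Q(x)\mid X>x]
\]
for all $z>0$ and all finite $x<y\leq b(z)$.
\end{itemize}
\end{lemma}

Let $Z_{js}$ be the effective size of copy $(j,s)$, computed from its label. We define the \emph{load} of the system as
\begin{equation}\label{eq:rho}
\rho=\max_{w\geq0,\ \mu\cdot w=1}\ \sum_{c\in\mathcal C}\lambda_c\,\E_c\Big[\min_{s\in c}w_sZ_s\Big].
\end{equation}
The maximum is attained because the objective is continuous, and $\rho<1$ is the same as \eqref{eq:intro}. One can read $w_s$ as the price of a unit of work at server $s$. By Lemma~\ref{lem:rank}(b), the expected work of a server is at least the expected total effective size of the copies that it completes. On average, a job therefore costs at least $\min_sw_sZ_s$. This gives the following result.

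\begin{proposition}\label{prop:nec}
Consider a redundancy system with a general topology, heterogeneous server capacities and conditionally independent copies with finite means. If $\rho\geq1$, then no policy is stable. If $\rho>1$, then $\liminf_{T\to\infty}\E[N(T)]/T>0$ under every policy.
\end{proposition}

\subsection{A maximally stable redundancy-oblivious policy}\label{sec:policy}

The \emph{age} of a copy is the time since the arrival of its job. Under the policy RAR, each server works in \emph{slices}. Whenever a server holds $n\geq1$ copies and has no slice in progress, it sets $k=\lfloor\sqrt n\rfloor$ and proceeds as follows.
\begin{enumerate}
\item For each of its copies, with age $a$ and attained service $x$, it computes
\[
z=r(x)+\frac1k,\qquad y=\min\{b(z),\,x+k\},\qquad g=a\,\frac{F(y)-F(x)}{1-F(x)} .
\]
\item The $k$ copies with the largest \emph{index} $a/z$ are the \emph{candidates}. Ties are broken by order of arrival.
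\item It selects a candidate at random, with probability proportional to $1/g$. If some candidates have $g=0$, it selects the oldest of them.
\item It serves the selected copy at full capacity until the attained service reaches $y$ or the job departs.
\end{enumerate}
Arrivals and departures at a given instant are processed before the selections made at that instant. If $F$ has an atom at zero, then every copy also enters service for an instant on arrival, so that a job with a copy of size zero leaves at once.

A server under RAR needs only the ages, attained services and size distributions of its own copies. Cancellations are the only information that it receives from other servers.

\begin{theorem}\label{th:main}
Consider a redundancy system with a general topology, heterogeneous server capacities and conditionally independent copies with finite means. If $\rho<1$, then RAR is stable. Its busy period has finite mean, and $N(t)$ converges in distribution to a limit with finite mean.
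\end{theorem}

By Little's law, the mean response time is finite as well.

The idea of the proof is easiest to see for a decreasing failure rate $h$, and for the idealized rule in which each server always works on a copy that maximizes $a\,h(x)$. Let $\theta_s(t)$ be this maximum at server $s$. The sum of the ages of the jobs in the system increases at rate $N(t)$, and completions decrease it at expected rate $\mu\cdot\theta(t)$. Since this sum is nonnegative,
\[
\E\int_0^T\mu\cdot\theta(t)\dd t\leq\E\int_0^TN(t)\dd t .
\]
On the other hand, every job $j$ present at time $t$ has age at most $\min_s\theta_s(t)Z_{js}$. The number of arrivals with this property is approximately $\sum_c\lambda_c\E_c[\min_{s\in c}w_sZ_s]$ evaluated at $w=\theta(t)$, which is at most $\rho\,\mu\cdot\theta(t)$. When $\rho<1$, the two estimates together bound the mean number of jobs. In other words, the indices $\theta_s(t)$ act as the prices in \eqref{eq:rho}, although no server knows the price of any other.

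For general distributions the idealized rule fails. With unit deterministic sizes all ranks are equal, so serving the largest ratio of age to rank is FCFS. Under full replication to $K$ unit servers, its throughput is $1$ instead of $K$. Step~3 repairs this. The weights $1/g$ give every candidate the same share of the expected reduction in age, so the at most $K-1$ candidates that are in service elsewhere account for a fraction at most $K/k$ of it. The term $1/k$ makes the number of slices finite, and the cap $x+k$ prevents a heavy-tailed copy from holding a server for too long. RAR thus follows the ages on a large scale, as FCFS does, and randomizes on a small scale, as ROS does.

\section{The gain from redundancy with i.i.d.\ copies}\label{sec:iid}

In this section copies are i.i.d.\ with unit mean.

\subsection{Comparison with optimal routing}

If each job is served by only one of its compatible servers, then the load under optimal routing is
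\[
\rho_0=\max_{\emptyset\neq U\subseteq S}\frac{\lambda(U)}{\mu(U)},
\qquad\text{where }\ \lambda(U)=\sum_{c\subseteq U}\lambda_c,\quad\mu(U)=\sum_{s\in U}\mu_s .
\]
The inequality $\rho_0<1$ is also the stability condition of \cite{Bonald,Gardner16} for exponential copies.

\begin{corollary}\label{cor:nbue}
Consider a general topology and i.i.d.\ copies with unit mean. Then $\rho\leq\rho_0$, with equality if $X$ is NBUE. If $X$ is not NBUE and every class contains at least two servers, then $\rho<\rho_0$.
\end{corollary}

The proof is in Appendix~B. It shows that $Z$ is constant exactly when $X$ is NBUE. Hence redundancy under RAR never reduces the stability region, and $X$ need not be NWU for the region to grow. The next results quantify the growth.

\begin{corollary}\label{cor:d}
The redundancy-$d$ model with i.i.d.\ copies can be stabilized if and only if
\[
\lambda\,\E[\min(Z_1,\dots,Z_d)]<K\mu .
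\]
If $X>0$ has a continuous non-increasing failure rate, this reads $\lambda d\,\E[\min(X_1,\dots,X_d)]<K\mu$.
\end{corollary}

\noindent\textit{Proof:} The objective in \eqref{eq:rho} is concave and symmetric in $w$, so a constant vector maximizes it. In the second case $\min_sZ_s=1/h(\min_sX_s)$, and $\min_sX_s$ has density $d\,h(x)(1-F(x))^d$. Hence $\E[\min_sZ_s]=d\int_0^\infty(1-F(x))^d\dd x$. \qed
\medskip

The second condition was found to be necessary under PS in \cite{RBB20}. For decreasing failure rates it is thus necessary under every policy, and sufficient under RAR.

\begin{example}\textbf{Weibull service times:}
Let $X$ be Weibull with shape $\alpha<1$. Then $Z$ is proportional to $X^{1-\alpha}$, so it is Weibull with unit mean and shape $\beta=\alpha/(1-\alpha)$. On any topology,
\[
\rho=\sup_{w>0,\ \mu\cdot w=1}\ \sum_{c\in\mathcal C}\lambda_c\Big(\sum_{s\in c}w_s^{-\beta}\Big)^{-1/\beta}.
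\]
\end{example}

\begin{example}\label{ex:mix}\textbf{Scaled Bernoulli service times:}
Let $X$ equal $Y/q$ with probability $q$ and $0$ otherwise, where $Y$ is NBUE with unit mean, for instance exponential or deterministic. Then $Z=\one\{X>0\}/q$, and $\E[\min_{s\in c}w_sZ_s]=q^{|c|-1}\min_{s\in c}w_s$. So $\rho$ equals $\rho_0$ computed with the rates $q^{|c|-1}\lambda_c$, and the maximum stability condition is
\begin{equation}\label{eq:mix}
\sum_{c\subseteq U}q^{|c|-1}\lambda_c<\mu(U)\qquad\text{for all nonempty }U\subseteq S .
\end{equation}
For the redundancy-$d$ model with $\mu=1$, this is $\lambda<Kq^{1-d}$. In comparison, the threshold under FCFS is asymptotic to $q^{1-d}/\E[\min(Y_1,\dots,Y_d)]$ as $q\to0$, whatever the number of servers \cite{RBB19}.
\end{example}

\subsection{Comparison with single-level and two-level policies}

The mixture of Example~\ref{ex:mix} with exponential $Y$ is one of the NWU distributions studied in \cite{ARV}. The next proposition shows that for this distribution, giving priority to classes does not come close to the maximum stability region, even in the smallest nested system. Recall that $\Pi_2$ is non-preemptive within a class. The proof is in Appendix~B.

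\begin{proposition}\label{prop:gap}
Consider the $N$-model with $\mu_1=\mu_2=1$ and i.i.d.\ copies as in Example~\ref{ex:mix}, with $Y$ exponential and $0<q<1$. Let $\lambda_{\{2\}}=1-q$. Then RAR is stable if and only if $\lambda_{\{1,2\}}<1+1/q$. If $\lambda_{\{1,2\}}>5$, then no non-preemptive policy is stable, and neither is LRF-$\Pi_2$ or MRF-$\Pi_2$ for any $\Pi_2$.
\end{proposition}

\section{Copies with a general correlation structure}\label{sec:dep}

We now let the sizes $(X_s)_{s\in c}$ have an arbitrary joint distribution on $(0,\infty)^c$, and assume that there are no labels. Work on one copy then gives information on the others, so the effective sizes no longer apply. The interpretation in terms of prices remains valid.

A \emph{plan} for class $c$ is a finite sequence $(s_1,y_1),\dots,(s_n,y_n)$, with $s_l\in c$ and $y_n=\infty$. In step $l$, the copy at server $s_l$ is served until its attained service reaches $y_l$ or the job completes. Let $V_c(w)$ be the infimum over all plans of $\sum_sw_s\E_c[\text{work done at server }s]$, and let
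\[
\hat\rho=\max_{w\geq0,\ \mu\cdot w=1}\ \sum_{c\in\mathcal C}\lambda_cV_c(w).
\]
The maximum is attained because $V_c$, as an infimum of linear functions with bounded coefficients, is continuous.

\begin{proposition}\label{prop:dep}
Consider a general topology and positive copy sizes with finite means and an arbitrary joint distribution. A stable policy exists if and only if $\hat\rho<1$. For every $\rho'\in(\hat\rho,1)$ there is a stable policy, depending on the arrival rates, under which the stationary mean number of jobs is at most $K\rho'/(1-\rho')$.
\end{proposition}

The proof, in Appendix~B, reduces the system to a product-form network. For identical copies with unit mean, $V_c(w)=\min_{s\in c}w_s$, so that $\hat\rho=\rho_0$. For independent copies $\hat\rho=\rho$, because both loads are proportional to $\lambda$ and characterize the same stability region.

\section{Conclusions}

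With independent copies and preemptive-resume service, a redundancy system can carry the traffic given by \eqref{eq:intro} and no more. Knowledge of the job classes, of the topology or of the other queues does not increase this amount. Each server only needs the service time distribution of its own copies and the ability to preempt them.

Several questions remain open. Our proof gives a finite mean response time under RAR, but not its order as $\rho\to1$, and we have not optimized the number of candidates. Redundancy-awareness may well reduce response times inside the stability region, as it does in \cite{ARV}. We also do not know whether a local policy can be maximally stable under unobserved correlations.

\begin{thebibliography}{99}

\bibitem{Andrews} M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting. Scheduling in a queuing system with asynchronously varying service rates. \emph{Probability in the Engineering and Informational Sciences}, 18(2): 191--217, 2004.

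\bibitem{AntonOR} E. Anton, U. Ayesta, M. Jonckheere, and I.M. Verloop. On the stability of redundancy models. \emph{Operations Research}, 69(5): 1540--1565, 2021.

\bibitem{Survey} E. Anton, U. Ayesta, M. Jonckheere, and I.M. Verloop. A survey of stability results for redundancy systems. In \emph{Modern Trends in Controlled Stochastic Processes}, Springer, 2021. arXiv:2103.10942.

\bibitem{ARV} E. Anton, R. Righter, and I.M. Verloop. Efficient scheduling in redundancy systems with general service times. \emph{Queueing Systems}, 106: 333--372, 2024. arXiv:2206.10164.

\bibitem{Barbour} A.D. Barbour. Networks of queues and the method of stages. \emph{Advances in Applied Probability}, 8(3): 584--591, 1976.

\bibitem{Bonald} T. Bonald and C. Comte. Balanced fair resource sharing in computer clusters. \emph{Performance Evaluation}, 116: 70--83, 2017.

\bibitem{BH} P. Brinch Hansen. An analysis of response ratio scheduling. In \emph{Proceedings of the IFIP Congress}, 1971.

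\bibitem{DTW} I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. \emph{SIAM Journal on Discrete Mathematics}, 16(4): 604--615, 2003.

\bibitem{GardnerSX} K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, and B. Van Houdt. A better model for job redundancy: Decoupling server slowdown and job size. \emph{IEEE/ACM Transactions on Networking}, 25(6): 3353--3367, 2017.

\bibitem{Gardner16} K. Gardner, S. Zbarsky, S. Doroudi, M. Harchol-Balter, E. Hyyti\"a, and A. Scheller-Wolf. Queueing with redundant requests: exact analysis. \emph{Queueing Systems}, 83: 227--259, 2016.

\bibitem{Gittins} J.C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B}, 41(2): 148--177, 1979.

\bibitem{JK} G. Joshi and D. Kaushal. Synergy via redundancy: Adaptive replication strategies and fundamental limits. \emph{IEEE/ACM Transactions on Networking}, 29(2), 2021.

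\bibitem{Kelly} F.P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{KRW} Y. Kim, R. Righter, and R. Wolff. Job replication on multiserver systems. \emph{Advances in Applied Probability}, 41: 546--575, 2009.

\bibitem{KWW} R. Kleinberg, B. Waggoner, and E.G. Weyl. Descending price optimally coordinates search. In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2016.

\bibitem{Kleinrock} L. Kleinrock. A delay dependent queue discipline. \emph{Naval Research Logistics Quarterly}, 11: 329--341, 1964.

\bibitem{KR} G. Koole and R. Righter. Resource allocation in grid computing. \emph{Journal of Scheduling}, 11: 163--173, 2008.

\bibitem{MS} A. Mandelbaum and A.L. Stolyar. Scheduling flexible servers with convex delay costs: Heavy-traffic optimality of the generalized $c\mu$-rule. \emph{Operations Research}, 52(6): 836--855, 2004.

\bibitem{RB} Y. Raaijmakers and S. Borst. Achievable stability in redundancy systems. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 4(3): Article 46, 2020.

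\bibitem{RBB19} Y. Raaijmakers, S. Borst, and O. Boxma. Redundancy scheduling with scaled Bernoulli service requirements. \emph{Queueing Systems}, 93, 2019.

\bibitem{RBB20} Y. Raaijmakers, S. Borst, and O. Boxma. Stability of redundancy systems with processor sharing. In \emph{Proceedings of Valuetools}, 120--127, 2020.

\bibitem{SGH} Z. Scully, I. Grosof, and M. Harchol-Balter. Optimal multiserver scheduling with unknown job sizes in heavy traffic. \emph{Performance Evaluation}, 145: 102150, 2021.

\bibitem{Weber} R. Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2(4): 1024--1033, 1992.

\end{thebibliography}

\section*{Appendix}

\subsection*{A: Proofs of Section~\ref{sec:main}}

\noindent\textbf{Proof of Lemma~\ref{lem:rank}:}
The case $x^*=0$ is trivial, so let $x^*>0$. The profit $G_z(x)=zF(x)-m(x)$ is upper semicontinuous on the compact interval $[0,x^*]$, so $b(z)$ exists. Let $\varphi(z)=G_z(b(z))$. As a maximum of affine functions of $z$ with slopes in $[0,1]$, the function $\varphi$ is convex and continuous, and $F(b(z))$ is a subgradient at $z$. Since $m$ is strictly increasing on $[0,x^*]$, we have $b(0)=0$ and $\varphi(0)=0$.

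For $z'>z$ and $x<b(z)$, we have $G_{z'}(b(z))-G_{z'}(x)\geq G_z(b(z))-G_z(x)\geq0$. Hence $b$ is non-decreasing. If $z_n\downarrow z$, then the right-continuity of $F$ and the continuity of $\varphi$ show that $\lim_nb(z_n)$ maximizes $G_z$. Hence $b$ is right-continuous, and $\{Z\leq z\}=\{X\leq b(z)\}$. It follows that
\begin{equation}\label{eq:phi}
\varphi(z)=\int_0^zF(b(u))\dd u=\int_0^z\Prob(Z\leq u)\dd u=\E[(z-Z)^+].
\end{equation}

(a) From $zF(b(z))\geq\varphi(z)\geq z-\E[X]$ we obtain $F(b(z))\to1$, and thus $b(z)\to x^*$, as $z\to\infty$. So $Z$ is almost surely finite, and $r$ is finite. If $X>x$, then $b(Z)\geq X>x$, and so $r(x)\leq Z$. The other statements follow from the monotonicity of $b$.

(b) Comparing \eqref{eq:phi} with $\varphi(z)=z\Prob(Z\leq z)-m(b(z))$ gives $m(b(z))=\E[Z\one\{Z\leq z\}]$. Letting $z\to\infty$ gives $\E[X]=\E[Z]$, which also settles the case $x\geq x^*$. For $x<x^*$, let $z=r(x)$. By (a), $Z\geq z$ on $\{X>x\}$ and $Z\leq z$ on $\{X\leq x\}$. Therefore
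\[
zF(x)-m(x)\leq\varphi(z)=\E[(z-Z)\one\{X\leq x\}]=zF(x)-\E[Z\one\{X\leq x\}].
\]

(c) For $t\geq0$, define the concave function $\psi(t)=\inf_{u>0}(\varphi(u)+t)/u$. Since $G_u(x)\leq\varphi(u)\leq u$, we have $F(x)\leq\psi(m(x))\leq1$. So
\[
v(x)=\frac{\psi(m(x))-F(x)}{1-F(x)}
\]
lies in $[0,1]$, and $\E[Q(x)]=\psi(m(x))$ for all finite $x\leq x^*$. By \eqref{eq:phi}, $\psi(0)=\lim_{u\downarrow0}\varphi(u)/u=F(0)$, so $v(0)=0$.

Let $z>0$. Taking $u=z$ shows that $\psi(m(b(z)))=F(b(z))$, so $v$ vanishes at $b(z)$. It also shows that the line $t\mapsto(\varphi(z)+t)/z$ touches $\psi$ from above at $t=m(b(z))$. By concavity, every chord of $\psi$ to the left of this point has slope at least $1/z$. Thus, for $x<y\leq b(z)$,
\[
\E[\min(X,y)-\min(X,x)]=m(y)-m(x)\leq z\,\E[Q(y)-Q(x)].
\]
Both random variables vanish on $\{X\leq x\}$, so it remains to divide by $1-F(x)$. \qed
\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:nec}:}
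Fix a policy, a horizon $T$ and a copy $(j,s)$. Let $\xi$ be the service that this copy would receive by time $T$ if it never completed, with all other inputs, including the randomization of the policy, unchanged. Then $\xi$ is a function of the other inputs, and given these inputs $X_{js}$ has distribution $F_{js}$. The modified and the original systems agree until the copy completes. In the original system the copy therefore receives $\min(X_{js},\xi)$ units of service by time $T$, and it completes by then only if $X_{js}\leq\xi$. By Lemma~\ref{lem:rank}(b), its expected service is at least $\E[Z_{js}\one\{(j,s)\text{ completes by }T\}]$.

Let $w$ attain the maximum in \eqref{eq:rho}, and let $R_j=\min_sw_sZ_{js}$, where the minimum is over the servers of job $j$. We multiply the above bound by $w_s$ and sum over all copies. Since $\mu\cdot w=1$ and no work is done in an empty system, we obtain for every $B>0$
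\begin{equation}\label{eq:nec}
\int_0^T\Prob(N(t)>0)\dd t\ \geq\ \E\sum_{j\text{ departed by }T}R_j\ \geq\ T\sum_c\lambda_c\E_c[\min(R,B)]-B\,\E[N(T)].
\end{equation}
The sum over $c$ increases to $\rho$ as $B\to\infty$. If $\rho>1$, we choose $B$ such that this sum exceeds one, and \eqref{eq:nec} shows that $\E[N(T)]$ grows linearly. Now let $\rho=1$, and suppose that the first condition in Definition~\ref{def:stable} holds. Then $\E[N(T)]$ is bounded along some sequence $T\to\infty$. By \eqref{eq:nec}, the expected fraction of time that the system is nonempty tends to one along this sequence, so the second condition fails. \qed

\subsubsection*{Proof of Theorem~\ref{th:main}}

We first check that RAR is well defined. By Lemma~\ref{lem:rank}(a), $y>x$ in every slice. A slice that does not end with the departure of its job raises either the attained service by at least $1$ or the rank by at least $1/k$. While a copy is present, these two quantities are bounded by its size and its effective size. On a bounded time interval there are finitely many jobs, so $k$ is bounded and there are finitely many slices.

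Fix a horizon $T$ and an integer $\kappa\geq1$. The letter $C$ denotes finite constants that may depend on the model, on $\kappa$ and on the parameters $\varepsilon,\delta$ below, but never on $T$. For a job $j$, let $t_j$ be its arrival time, $c_j$ its class, and $D_j$ the time that it spends in the system during $[0,T]$. We distinguish the following jobs.
\begin{itemize}
\item A job is \emph{large} if one of its copies has size greater than $\kappa$.
\item A job is \emph{exposed} if it has a copy at some server at an instant in $[0,T]$ when that server starts a slice with $k\leq\kappa$.
\item A job is \emph{regular} if it is neither large nor exposed.
\end{itemize}
Suppose that a job is exposed at server $s$ and present at time $t$. Among the instants in $[0,T]$ when $s$ starts a slice with $k\leq\kappa$, the job is then present at the last one up to $t$ or at the first one after $t$. At each of these two instants, $s$ holds fewer than $(\kappa+1)^2$ copies. Hence
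\begin{equation}\label{eq:exposed}
\text{at any time, at most $2K(\kappa+1)^2$ exposed jobs are present.}
\end{equation}

Let $\theta_s(t)$ and $k_s(t)$ be the index of the selected copy and the value of $k$ for the slice in progress at server $s$ at time $t$. Both are evaluated at the start of that slice, and both are zero if $s$ is empty. Define
\begin{align*}
L&=\E\int_0^TN(t)\dd t=\E\sum_jD_j, & L'&=\E\sum_{j\text{ large}}D_j,\\
\Theta&=\E\int_0^T\mu\cdot\theta(t)\dd t, & \Gamma&=\E\int_0^T\sum_sk_s(t)\dd t .
\end{align*}
Note that $L'\leq L\leq\lambda T^2/2<\infty$. We will bound $\Theta$ in terms of $L$ (Lemma~\ref{lem:age}), bound $L$ in terms of $\Theta$ (Lemma~\ref{lem:count}), and show that $\Gamma$ is negligible (Lemma~\ref{lem:gamma}).

\begin{lemma}\label{lem:age}
We have $\Theta\leq(1+K^2/\kappa)L+KL'+CT$.
\end{lemma}

\noindent\textit{Proof:}
Number the slices that start in $[0,T]$ chronologically, with simultaneous slices in the order of their servers. Let $a_i,x_i,y_i,z_i,k_i$ be the parameters of slice $i$. Let $X_i$ be the size of the selected copy, let $Q_i$ be its function from Lemma~\ref{lem:rank}(c), and put $J_i=\one\{X_i\leq y_i\}$. Terms that refer to nonexistent slices are zero.

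The history of the whole system up to and including the $i$th selection depends on the size of the selected copy only through the event $X_i>x_i$. By conditional independence, the distribution of $X_i$ given this history is therefore its label conditioned on $(x_i,\infty)$. The work done in slice $i$ is at most $\min(X_i,y_i)-x_i$. Monotone convergence and Lemma~\ref{lem:rank}(c) now give
\begin{equation}\label{eq:theta}
\Theta\leq\sup_n\E\sum_{i\leq n}\frac{a_i}{z_i}\big(\min(X_i,y_i)-x_i\big)\leq\sup_n\E\sum_{i\leq n}a_i\big(Q_i(y_i)-Q_i(x_i)\big).
\end{equation}

Fix $n$, and group the terms of the last sum by copy. The slices of a copy of job $j$ cover consecutive intervals $[x_i,y_i]$, their ages increase, and $Q_i\geq0$. By summation by parts, the copy contributes at most $a_iQ_i(y_i)$, where $i$ is its last slice among the first $n$. This is at most $D_j$. If $j$ is regular, then $k_i>\kappa$, and either $y_i=b(z_i)$ or $y_i=x_i+k_i>X_i$. In both cases $Q_i(y_i)=J_i$. Together with \eqref{eq:exposed} and \eqref{eq:theta}, this gives
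\begin{equation}\label{eq:theta2}
\Theta\leq KL'+CT+\E\sum_ia_iJ_i\one\{k_i>\kappa\}.
\end{equation}

Let $O_i$ be the event that, at the start of slice $i$, its job is being served in a slice with a smaller number at another server. A slice with $J_i=1$ ends only when its job departs. So each copy has at most one such slice, and $O_i$ occurs for all such slices of a job except possibly the first. Consequently,
\begin{equation}\label{eq:two}
\sum_ia_iJ_i\leq K\sum_jD_j
\qquad\text{and}\qquad
\sum_ia_iJ_i(1-\one_{O_i})\leq\sum_jD_j .
\end{equation}

Let $\mathcal H_i$ be the history just before the $i$th selection. Denote by $\pi_l$ the probability of selecting candidate $l$, and by $g_l$ its value of $g$. Given $\mathcal H_i$ and the selection of $l$, the mean of $a_iJ_i$ is $g_l$. By Step~3 of the policy, $\pi_lg_l$ is the same for all $k_i$ candidates. This includes the case where some $g_l$ vanishes, in which all the products are zero. Fewer than $K$ candidates are in service elsewhere, so
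\[
\E[a_iJ_i\one_{O_i}\mid\mathcal H_i]\leq\frac K{k_i}\,\E[a_iJ_i\mid\mathcal H_i].
\]
Since $k_i$ is determined by $\mathcal H_i$, it follows from \eqref{eq:two} that the last term in \eqref{eq:theta2} is at most $L+(K/\kappa)KL$. \qed
\medskip

The indices $\theta_s(t)$ depend on the jobs that we want to count. We therefore need an estimate that is uniform in the prices.

\begin{lemma}\label{lem:poisson}
Let $\nu\in\mathbb R_+^{K+1}$ and $\delta>0$. Let $\Phi(p)$, $p\in\mathbb R_+^{K+1}$, be non-decreasing in $p$, and suppose that each $\Phi(p)$ is Poisson distributed with mean at most $\nu\cdot p$. Then there is a constant $C$, depending only on $K$, $\nu$ and $\delta$, such that
\[
\E[\Phi(P)]\leq\E\big[\nu\cdot P+\delta|P|\big]+C
\]
for every random vector $P\geq0$, however it depends on $\Phi$.
\end{lemma}

\noindent\textit{Proof:}
Let $H(p)=\Phi(p)-\nu\cdot p-\delta|p|$. Rounding up each coordinate gives $H(P)\leq H(\lceil P\rceil)+|\nu|+\delta(K+1)$. Choose $\beta>0$ such that $(e^\beta-1-\beta)\max_l\nu_l\leq\beta\delta/2$. Then $\E[e^{\beta H(p)}]\leq e^{-\beta\delta|p|/2}$ for every fixed $p$. Hence
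\[
\E[H(\lceil P\rceil)^+]\leq\frac1\beta\sum_{p\in\mathbb Z_+^{K+1}}e^{-\beta\delta|p|/2},
\]
and this sum is finite. \qed

\begin{lemma}\label{lem:count}
Let $\varepsilon>0$. For every sufficiently large $\kappa$,
\[
L\leq(\rho+\varepsilon)\Theta+C(T+\Gamma)
\qquad\text{and}\qquad
L'\leq\varepsilon\Theta+C(T+\Gamma).
\]
\end{lemma}

\noindent\textit{Proof:}
Fix $t\leq T$ and let $u(t)=\sum_sk_s(t)/\mu_s$. Every slice in progress at time $t$ started no earlier than $t-u(t)$. Consider a job $j$ that is present at time $t$, is not exposed, and was not a candidate for any of these slices. By \eqref{eq:exposed}, this describes all but at most $C+\sum_sk_s(t)$ of the jobs present.

Let $s\in c_j$. Server $s$ is nonempty, so it has a slice in progress, which started at some time $\sigma$. If $t_j>\sigma$, then $t-t_j\leq u(t)$. Otherwise $j$ was present at time $\sigma$, so $k_s(t)>\kappa$ and the index of its copy was at most $\theta_s(t)$. By Lemma~\ref{lem:rank}(a), this implies $\sigma-t_j\leq\theta_s(t)(Z_{js}+1/\kappa)$. Since $s\in c_j$ was arbitrary, $j$ is counted by $\Phi_t(\theta(t),u(t))$, where
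\[
\Phi_t(w,u)=\#\Big\{j:\ 0\leq t-t_j\leq u+\min_{s\in c_j}w_s(Z_{js}+1/\kappa)\Big\}.
\]
Let $\Phi'_t(w,u)$ be the same count restricted to large jobs.

For fixed $(w,u)$, both counts depend only on the marked Poisson process of arrivals. They are therefore Poisson distributed, and they are non-decreasing in $(w,u)$. By \eqref{eq:rho}, their means satisfy
\[
\E[\Phi_t(w,u)]\leq\lambda u+\rho\,\mu\cdot w+\frac\lambda\kappa|w|,
\qquad
\E[\Phi'_t(w,u)]\leq\lambda u+\Big(e_\kappa+\frac\lambda\kappa\Big)|w|,
\]
where $e_\kappa=\sum_c\lambda_c\E_c[\min_{s\in c}Z_s\,\one\{\max_{s\in c}X_s>\kappa\}]$. By dominated convergence, $e_\kappa\to0$ as $\kappa\to\infty$.

Let $\delta=\varepsilon\min_s\mu_s/2$, and take $\kappa$ so large that $e_\kappa+\lambda/\kappa\leq\delta$. We apply Lemma~\ref{lem:poisson} to $\Phi_t$ and to $\Phi'_t$, with $P=(\theta(t),u(t))$, and use $2\delta|w|\leq\varepsilon\,\mu\cdot w$. The constants do not depend on $t$, so integrating over $[0,T]$ gives both inequalities. \qed

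\begin{lemma}\label{lem:gamma}
For every $\delta>0$ we have $\Gamma\leq\delta L+CT$.
\end{lemma}

\noindent\textit{Proof:}
Put $N(t)=0$ for $t<0$. Let $\ell\geq1$ be a power of two, and suppose that $\ell\leq k_s(t)<2\ell$. The slice in progress at $s$ then started in $[t-2\ell/\mu_s,t]$, with at least $\ell^2$ jobs in the system. Hence $N(t-2\ell/\mu_s)+A\geq\ell^2$, where $A$ is the number of arrivals in this interval. By Markov's inequality,
\[
\Prob(\ell\leq k_s(t)<2\ell)\leq\frac{2\E[N(t-2\ell/\mu_s)]}{\ell^2}+\frac{4\E[A^2]}{\ell^4}\leq\frac{2\E[N(t-2\ell/\mu_s)]+C_0}{\ell^2},
\]
where $C_0$ depends only on $\lambda$ and $\min_s\mu_s$. We multiply by $2\ell$, integrate over $t$, and sum over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ and over $s$. This gives $\Gamma\leq K\ell_0T+4K(2L+C_0T)/\ell_0$. It remains to choose a power of two $\ell_0\geq8K/\delta$. \qed
\medskip

We can now prove the theorem.

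\medskip\noindent\textit{The mean number of jobs.}
Since $\rho<1$, we can choose $\varepsilon\in(0,1/K)$ such that
\[
\gamma=\frac{(\rho+\varepsilon)(1+\varepsilon)}{1-K\varepsilon}<1 .
\]
Take $\kappa\geq K^2/\varepsilon$ large enough for Lemma~\ref{lem:count}. By Lemmas~\ref{lem:age} and~\ref{lem:gamma}, $\Theta$ and $\Gamma$ are finite. Substituting the bound on $L'$ into Lemma~\ref{lem:age} gives $(1-K\varepsilon)\Theta\leq(1+\varepsilon)L+C(T+\Gamma)$. The bound on $L$ then gives $L\leq\gamma L+C_1(T+\Gamma)$ for some constant $C_1$. We apply Lemma~\ref{lem:gamma} with $\delta=(1-\gamma)/(2C_1)$ and conclude that, for some constant $C_2$,
\begin{equation}\label{eq:mean}
\int_0^T\E[N(t)]\dd t\leq C_2T\qquad\text{for all }T .
\end{equation}

\noindent\textit{The empty state.}
We must still exclude that a few very large jobs keep the system nonempty. Let $M_j=\sum_{s\in c_j}X_{js}/\mu_s$. It has finite mean, and it bounds the total time during which job $j$ is in service. Let $\tau$ be an independent time, uniform on $[0,T]$. By \eqref{eq:mean} and a diagonal argument, there is a sequence $T\to\infty$ along which, for every integer $B$, the expected number of jobs present at $\tau$ with $M_j>B$ converges to a limit $f(B)$. Since $f$ is bounded and non-increasing, we can fix $B$ such that $f(B)-f(B')<1/4$ for all $B'>B$. Fix also an integer $n\geq4C_2$, and let $\Delta=nB+1$.

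Let $B'>B$ be an integer. For large $T$ in the sequence, with probability at least $1/2$ there are at most $n$ jobs at time $\tau$ and none of them has $B<M_j\leq B'$. Independently of this, with probability $e^{-\lambda\Delta}$ no job arrives in $(\tau,\tau+\Delta)$. When both events occur, jobs with $M_j\leq B$ are in service for at most $nB$ time units of this interval. RAR is non-idling, so for at least one time unit either the system is empty or a job with $M_j>B'$ is in service. Taking expectations,
\[
\frac12e^{-\lambda\Delta}\leq\frac\Delta T\Big(\int_0^{T+\Delta}\Prob(N(t)=0)\dd t+(T+\Delta)\sum_c\lambda_c\E_c[M\one\{M>B'\}]\Big).
\]
Since $\Delta$ does not depend on $B'$, we can take $B'$ large and obtain
\begin{equation}\label{eq:empty}
\limsup_{T\to\infty}\frac1T\int_0^T\Prob(N(t)=0)\dd t>0 .
\end{equation}

Under RAR the process regenerates whenever a departure leaves the system empty. A cycle consists of an exponential idle period and an independent busy period. By the renewal reward theorem, the fraction in \eqref{eq:empty} converges, and its limit is zero unless the mean busy period is finite. Hence the mean busy period is finite, and both conditions of Definition~\ref{def:stable} hold. The cycle length has a density, so $N(t)$ converges in distribution. By \eqref{eq:mean} and Fatou's lemma, the limit has mean at most $C_2$. \qed

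\subsection*{B: Proofs of Sections~\ref{sec:iid} and~\ref{sec:dep}}

\noindent\textbf{Proof of Corollary~\ref{cor:nbue}:}
Since $\E[X]=1$, the NBUE property states that $1-m(x)\leq1-F(x)$ for all $x$, that is, $\varphi(1)=0$. By \eqref{eq:phi} and $\E[Z]=1$, this holds if and only if $Z=1$ almost surely.

For $w\geq0$, let $U_t=\{s:w_s>t\}$. Then
\begin{equation}\label{eq:layer}
\sum_c\lambda_c\E\Big[\min_{s\in c}w_sZ_s\Big]\leq\sum_c\lambda_c\min_{s\in c}w_s=\int_0^\infty\lambda(U_t)\dd t\leq\rho_0\int_0^\infty\mu(U_t)\dd t=\rho_0\,\mu\cdot w .
\end{equation}
Hence $\rho\leq\rho_0$. If $Z=1$, then equality holds when $w$ is the indicator of a set that attains $\rho_0$.

Now suppose that $Z$ is not constant, that $|c|\geq2$ for all $c$, and that $\rho=\rho_0$. For a maximizer $w$ in \eqref{eq:rho}, both inequalities in \eqref{eq:layer} are equalities. The second one forces $\lambda(U)=\rho_0\mu(U)>0$ for the set $U$ on which $w$ is largest. So $U$ contains a class $c$, and $w$ is a positive constant on $c$. Since $\E[\min_{s\in c}Z_s]<1$, the first inequality is strict, which is a contradiction. \qed
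\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:gap}:}
The statement on RAR follows from \eqref{eq:mix}. We call class $\{2\}$ \emph{dedicated} and class $\{1,2\}$ \emph{flexible}, and we call a copy \emph{long} if its size is positive. A long copy in service completes at rate $q$. Under each of the other policies in the statement, server~1 never interrupts a copy. Server~2 interrupts a flexible copy only under LRF, and only when a dedicated job arrives.

Suppose that such a policy is stable. Then $\E[N(T)]$ is bounded along a sequence $T\to\infty$. All rates and time fractions below are limits of expectations over $[0,T]$, divided by $T$, along a subsequence on which they exist. Given the history, the expected remaining size of a dedicated job is at most $1/q$. So server~2 spends a fraction $1-q$ of its time on dedicated jobs, and a fraction at most $q$ on flexible jobs.

Order the two copies of a flexible job by their first entry into service, with ties broken by server number. Each copy is long with probability $q$, independently of what happened before it entered service. Flexible jobs whose first copy is long therefore have rate $q\lambda_{\{1,2\}}$. Write this rate as $\eta_1+\eta_2$, where $\eta_2$ counts the jobs whose second copy also enters service. The jobs counted by $\eta_1$ can depart only through the completion of a long copy, so $\eta_1\leq2q$.

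Jobs for which two long copies enter service have rate $q\eta_2$. Such a job can depart in two ways. It can depart while server~2 is serving it, which happens at rate at most $2q\cdot q$. Or it can depart while its copy at server~2 is interrupted. An interruption of positive length concerns one job, and begins when a long dedicated job arrives while server~2 is serving a flexible job. Such interruptions occur at rate at most $q(1-q)\cdot q$. Hence $q\eta_2\leq3q^2$, and $q\lambda_{\{1,2\}}=\eta_1+\eta_2\leq5q$. \qed
\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:dep}:}
\textit{Necessity.} Let $w$ attain $\hat\rho$. Fix a policy, a horizon $T$ and a class-$c$ job $j$ that arrives by time $T$, and let $\bar X_j=\max_sX_{js}$. Condition on all inputs other than the sizes of $j$. Let $\xi_s(t)$ be the service that copy $(j,s)$ would have received by time $t$ if no copy of $j$ ever completed. The path $\xi$ is now deterministic, and the actual attained services follow it until $j$ departs.

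For $\delta>0$, consider the following plan. In round $l=1,\dots,\lceil T/\delta\rceil$, it advances the copies one after another to the levels $\xi_s(\min(l\delta,T))$. After the last round, it serves one copy to completion. If $j$ departs by time $T$, at a time in $((l-1)\delta,l\delta]$, then the plan finishes in round $l$, and its work at server $s$ exceeds the actual work by at most $\mu_s\delta$. Otherwise the plan does the same work as the policy does by time $T$, plus at most $\bar X_j$ in its last step. Letting $\delta\to0$, we see that $V_c(w)$ is at most the conditional expectation of
\[
\sum_sw_s\,(\text{service of copy $(j,s)$ by time }T)+|w|\,\bar X_j\one\{j\text{ is present at time }T\}.
\]
Summing over the jobs gives, for every $B>0$,
\[
\hat\rho\,T\leq\int_0^T\Prob(N(t)>0)\dd t+|w|\Big(B\,\E[N(T)]+T\sum_c\lambda_c\E_c[\bar X\one\{\bar X>B\}]\Big).
\]
As in the proof of Proposition~\ref{prop:nec}, this excludes stability when $\hat\rho\geq1$.

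\textit{Sufficiency.} Suppose that each arriving job draws a plan from a finitely supported distribution that depends on its class. The resulting vectors $\ell$ of work arriving per unit time at the servers form a convex set $\mathcal L$, and $\inf_{\ell\in\mathcal L}w\cdot\ell=\sum_c\lambda_cV_c(w)$ for $w\geq0$. Suppose that $\mathcal L$ did not meet the open convex set $\{\ell\in\mathbb R^K:\ell_s<\rho'\mu_s\text{ for all }s\}$. A separating hyperplane would then give a nonzero $w\geq0$ with $\sum_c\lambda_cV_c(w)\geq\rho'\mu\cdot w$, which contradicts $\rho'>\hat\rho$. So we can choose the plans such that every server has load $\rho_s=\ell_s/\mu_s<\rho'$.

Let every server apply PS to the jobs whose current step is at that server, where steps without work are skipped. Define the type of a job as its class, its plan and the step in which it completes. There are finitely many types, and they arrive as independent Poisson processes. Each type has a fixed route, and its service requirements are deterministic except at the last visit.

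We now use the following classical result, see \cite[Section~3.3]{Kelly} and \cite{Barbour}. Consider an open network of PS queues with Poisson arrivals and finitely many types, each with a fixed finite route and independent, generally distributed service requirements at its visits. If all loads $\rho_s$ are smaller than one, then the network has a stationary distribution under which the queue lengths are independent and geometric with means $\rho_s/(1-\rho_s)$.

This distribution gives positive probability to the empty state, at which the process regenerates. The time averages in Definition~\ref{def:stable} therefore converge to the stationary values. Hence the policy is stable, and its stationary mean number of jobs is at most $K\rho'/(1-\rho')$. \qed

\end{document}
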